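\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}(\rho\|\mu)}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{When Is the PAC-Bayes Penalty Necessary\\ for Offline Bandits?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a policy learned from a bandit log can be evaluated on that log without the relative entropy penalty of PAC-Bayes bounds. For i.i.d.\ logs, a held-out sample always removes the penalty. We prove that for adaptive logs no method does so unless it gives up a constant amount of reward, and we find that amount exactly. Suppose that there are $K\ge2$ actions besides an idle one, that the class has $e^d$ policies, and that the log gives cumulative propensity $\tau$ to the actions of a policy of value $y$. Let $z$ solve $y=Kz-(K-1)z^{K/(K-1)}$, which is the boundary of the Hill--Kertz prophet region. We give a parameter-free learner whose policy has value at least $z-O(\sqrt{d/\tau})$ and is evaluated with error $O(1/\sqrt{\tau})$. Conversely, reaching value $z+\eta$ forces an error of order $\eta\sqrt{d/\tau}$, for every learner and every estimator. The threshold $z$ is unchanged when the logging algorithm is deterministic and known.
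\end{abstract}

\section{Introduction}
\label{sec:intro}

In an offline bandit problem, an agent receives a log of contexts, actions and rewards produced by an earlier decision rule. The agent has to choose a policy with a high expected reward, and to report how high that reward is. The report is hard to get right, because the data that evaluate the policy have also been used to choose it.

PAC-Bayes bounds address this by holding for all posteriors at once, at the price of a relative entropy penalty \cite{seldin2011,seldin2012,flynn,sakhi}. Their martingale versions remain valid for \emph{adaptive} logs, in which each logging policy depends on earlier observations. Gouverneur, Oechtering and Skoglund \cite{source} removed the free parameter from such bounds, assuming that every action has propensity at least $\varepsilon$ in every round. Their rates are optimal in the sense that they match the best choice of that parameter. Other bounds dispense with $\varepsilon$, and they too carry a complexity penalty \cite{jin,haddouche}.

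A more basic question is whether the penalty is needed at all. For i.i.d.\ data it is not: one can learn on half of the sample and evaluate on the other half. Whether PAC-Bayes bounds can outperform such test set bounds is a recurring concern of the field \cite{langford,foong,perez}. For sequential data, one can evaluate each intermediate policy on the next observation \cite{luedtke}. This idea has recently been extended to adaptive logs with propensities at least $n^{-\alpha}$ in round $n$, where $\alpha<1$ \cite{whitehouse}. It needs every action to stay available. Many loggers instead try an action for a while and then retire it. Such a logger has seen every candidate test set and may have reacted to it.

We settle the question for arbitrary adaptive logs. Let there be $K\ge 2$ actions besides an idle one, and define
\begin{equation}
F_K(z)=Kz-(K-1)z^{K/(K-1)},
\label{eq:F}
\end{equation}
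an increasing bijection of $[0,1]$. Suppose that a class of $e^d$ policies contains one of value $y=F_K(z)$ whose actions have cumulative propensity at least $\tau$. A PAC-Bayes learner nearly attains $y$, and evaluates its policy with error $O(\sqrt{d/\tau})$. We prove three results.
\begin{itemize}
\item The value $z$ can nearly be attained with an evaluation error of $O(1/\sqrt\tau)$, which involves no complexity term (Theorem~\ref{thm:upper}).
\item Attaining $z+\eta$ forces an error of order $\eta\sqrt{d/\tau}$, and this is tight (Theorem~\ref{thm:lower} and Corollary~\ref{cor}).
\item The penalty remains necessary above $z$ when the logging algorithm is deterministic and known (Theorem~\ref{thm:known}).
\end{itemize}
For $K=2$ and $y=3/4$, for instance, dropping the penalty lowers the attainable value to $1/2$. The largest loss $y-z$ is $(1-1/K)^K$, which increases to $1/e$. When rewards are rare, only about a fraction $1/K$ of the value survives.

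The curve \eqref{eq:F} comes from optimal stopping. Hill and Kertz \cite{hill} showed that if a gambler can obtain $z$ from $K$ arbitrarily dependent offers in $[0,1]$, then a prophet can obtain up to $F_K(z)$. In our problem the offers are the actions, in the order in which the logger explores them. A learner avoids selection bias if it commits to an action before seeing the rewards that will evaluate it, and is then a gambler. Our converse shows that, in the worst case, no other way of avoiding the bias does better.

Known limits on inference after selection concern a given selection rule \cite{russo}, all rules at once \cite{berk}, or a fixed target under an adaptive design \cite{lin}. In our problem the agent chooses its own target. It may split the data, randomize, or leave the policy class. To our knowledge, the PAC-Bayes penalty has not previously been shown to be necessary under this freedom.

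The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} describes the model.
\item Section~\ref{sec:upper} proves bounds with and without the penalty.
\item Section~\ref{sec:lower} proves the converses and the trade-off.
\item Section~\ref{sec:conclusion} concludes.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\subsection{General Notation}

We write $[K]=\{1,\ldots,K\}$ and $c_+=\max\{c,0\}$, and $\one\{\cdot\}$ denotes an indicator. The relative entropy of $\rho$ with respect to $\mu$ is $\KL$. All functions are assumed jointly measurable.

\subsection{Contextual Bandits}

An \emph{environment} consists of a distribution $\bP_X$ on a context space $\cX$ and, for each context $x$ and action $a\in[K]$, a reward distribution on $[0,1]$ with mean $\bar r(x,a)$. There is also an \emph{idle} action $0$ with reward zero, such as showing no advertisement. A policy $\pi$ gives a distribution $\pi(\cdot|x)$ on $\{0,\ldots,K\}$ for each $x$. Its value is
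\[
\cR(\pi)=\bE_X\sum_{a=1}^K\pi(a|X)\,\bar r(X,a).
\]
We fix a class $\{\pi^\theta:\theta\in\Theta\}$ and a prior $\mu$ on $\Theta$. A posterior $\rho$ defines the policy $\pi^\rho=\bE_{\theta\sim\rho}\pi^\theta$. With a single context and $\Theta=[K]$, posteriors are distributions over actions, as in \cite{source}.

\subsection{Adaptive Logs}

In round $n\in[t]$, a \emph{logger} chooses a policy $\pi_n$ as a possibly randomized function of the past. A fresh context $X_n\sim\bP_X$ is then drawn, followed by an action $A_n\sim\pi_n(\cdot|X_n)$ and a fresh reward $R_n$. The \emph{log} is $(\pi_n,X_n,A_n,R_n)_{n\le t}$. An \emph{instance} is any pair of an environment and a logger. Propensities may be zero, and we measure exploration by
\[
S_n(x,a)=\sum_{m=1}^n\pi_m(a|x).
\]

\begin{definition}[Covered value]
Fix $\tau>0$. The covered value of a policy $\pi$ is
\[
\cR_\tau(\pi)=\bE_X\sum_{a=1}^K\pi(a|X)\min\Big\{1,\frac{S_t(X,a)}{\tau}\Big\}\bar r(X,a).
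\]
We call $\pi$ \emph{covered} if $S_t(x,a)\ge\tau$ whenever $a\in[K]$ and $\pi(a|x)>0$. In that case $\cR_\tau(\pi)=\cR(\pi)$.
\end{definition}

The covered value is the value of the \emph{truncation} of $\pi$, the policy that plays $a\in[K]$ with probability $\pi(a|x)\min\{1,S_t(x,a)/\tau\}$ and otherwise idles. If all propensities are at least $\varepsilon$, every policy is covered with $\tau=t\varepsilon$.

\begin{example}[Staged campaign]
An advertiser runs a first advertisement for $\tau$ rounds. After reading the results, it tries a second one on a segment of users, then a third one on part of that segment, and so on. The policy that shows each user the last advertisement tried on users like them is covered. Both of our converses use logs of this form.
\end{example}

\subsection{Learning and Evaluating from One Log}

A \emph{procedure} maps the log, possibly with extra randomness, to a policy $\hpi$ and an estimate $\hR\in[0,1]$. The policy need not belong to the class. The \emph{error} of the procedure on an instance is $\bE|\hR-\cR(\hpi)|$. Always idling gives zero error, so the question is how much value is compatible with a small error.

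The idle action mainly serves to make the threshold exact. Our converses apply a fortiori to $K+1$ ordinary actions. If idling is forbidden, the policies below can be completed arbitrarily, and all lower bounds on their values remain true.

\section{PAC-Bayes Bounds}
\label{sec:upper}

\subsection{Adaptive Logs and Martingales}

For each context and action we use only the first $\tau$ units of propensity. This is in the spirit of stick-breaking weights \cite{hadad} and of keeping the first visits to each state and action \cite{madhow}. The bookkeeping by levels resembles soft local times \cite{popov}.

Let $U_1,\ldots,U_t$ be uniform on $[0,1)$, independent of each other and of the log. Define
\begin{align*}
Z_n&=\big(X_n,\,A_n,\,S_{n-1}(X_n,A_n)+U_n\pi_n(A_n|X_n)\big),\\
\Omega_n&=\{(x,a,s)\in\cX\times[K]\times[0,\tau):\\
&\hspace{7em}S_{n-1}(x,a)\le s<S_n(x,a)\},
\end{align*}
and $I_n=\one\{Z_n\in\Omega_n\}$. The sets $\Omega_n$ are disjoint, and their union is $\Omega=\{(x,a,s):a\in[K],\ 0\le s<\min\{\tau,S_t(x,a)\}\}$.

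Let $\cF_{n-1}$ be generated by the first $n-1$ rounds, by $U_1,\ldots,U_{n-1}$ and by $\pi_n$. Write $\bE_{n-1}$ for the conditional expectation given $\cF_{n-1}$. Let $\nu$ be the product of $\bP_X$, counting measure and Lebesgue measure. Each action is drawn with probability equal to the length of its interval of levels, and the last coordinate of $Z_n$ is uniform on that interval. Hence, for bounded $\cF_{n-1}$-measurable functions $f$ and $g$,
\begin{equation}
\bE_{n-1}\big[I_n\big(f(Z_n)R_n+g(Z_n)\big)\big]=\int_{\Omega_n}(f\bar r+g)\,d\nu .
\label{eq:identity}
\end{equation}

We use two standard tools. The second is a PAC-Bayes-Bernstein inequality of the type in \cite{seldin2012}, with one parameter for each integer level of complexity as in \cite{rodriguez,source}.

\begin{lemma}[Donsker--Varadhan \cite{dv}]
\label{lem:dv}
For every bounded $h:\Theta\to\mathbb{R}$ and every $\rho$, we have $\bE_\rho h\le\KL+\ln\bE_\mu e^h$.
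\end{lemma}

\begin{lemma}[Martingale PAC-Bayes inequality]
\label{lem:pb}
For each $\theta$, let $Y_n(\theta)\in[-1,1]$ be $\cF_n$-measurable, with $y_n(\theta)=\bE_{n-1}Y_n(\theta)$ and $\sum_n\bE_{n-1}Y_n(\theta)^2\le w$. Set $\lambda_k=\min\{1/2,\sqrt{k/w}\}$. With probability at least $1-\beta$, for all integers $k\ge1$ and all $\rho$,
\begin{multline*}
\lambda_k\bE_\rho\sum_ny_n\le\bE_\rho\sum_n\ln(1+\lambda_kY_n)\\
+(2+\ln2)k+\KL+\ln\tfrac1\beta .
\end{multline*}
\end{lemma}

\begin{IEEEproof}
For $|u|\le1/2$ we have $(1+u)^{-1}\le1-u+2u^2$. Therefore
\[
\bE_{n-1}(1+\lambda_kY_n)^{-1}\le\exp\big(-\lambda_ky_n+2\lambda_k^2\bE_{n-1}Y_n^2\big).
\]
Let $h_k=\sum_n[\lambda_ky_n-\ln(1+\lambda_kY_n)]-2k$. Since $\lambda_k^2w\le k$, the resulting supermartingale gives $\bE e^{h_k(\theta)}\le1$. By Markov's inequality, $\sum_k2^{-k}\bE_\mu e^{h_k}\le1/\beta$ with probability at least $1-\beta$. Apply Lemma~\ref{lem:dv} to each $h_k$.
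\end{IEEEproof}

\subsection{PAC-Bayes Bound for $\cR_\tau(\pi^\rho)$}

The following bound is our point of comparison. Define
\[
\hR_\tau(\pi)=\min\Big\{1,\frac1\tau\sum_{n=1}^tI_n\,\pi(A_n|X_n)R_n\Big\}.
\]

\begin{proposition}[Bound with the penalty]
\label{prop:pb}
For every instance and every $\beta\in(0,1)$, with probability at least $1-\beta$, all $\rho$ satisfy
\[
|\hR_\tau(\pi^\rho)-\cR_\tau(\pi^\rho)|\le4\sqrt{\frac{\KL+\ln(2e/\beta)}{\tau}} .
\]
\end{proposition}

\begin{IEEEproof}
Let $Y_n(\theta)=I_n\pi^\theta(A_n|X_n)R_n$. By \eqref{eq:identity}, $\sum_ny_n(\theta)=\tau\cR_\tau(\pi^\theta)$ and $\sum_n\bE_{n-1}Y_n^2\le\int_\Omega\pi^\theta d\nu\le\tau$. Apply Lemma~\ref{lem:pb} to $Y_n$ and to $-Y_n$, each with $w=\tau$ and level $\beta/2$. Take $k=\lceil\KL+\ln(2/\beta)\rceil$. If $k\le\tau/4$, then $\lambda_k=\sqrt{k/\tau}$, and $\ln(1+u)\le u$ gives
\[
\Big|\bE_\rho\sum_n(Y_n-y_n)\Big|\le\frac{(3+\ln2)k}{\lambda_k}\le4\sqrt{k\tau}.
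\]
Capping the estimate at $1$ can only reduce its error. If $k>\tau/4$, the claimed bound exceeds $1$.
\end{IEEEproof}

Suppose that $\ln|\Theta|\le d$ with $d\ge1$. The \emph{PAC-Bayes procedure} maximizes $\hR_\tau(\pi^\theta)$ and returns the truncation of the maximizer, together with its estimate. Taking $\mu$ uniform and integrating over $\beta$ shows that its error is $O(\sqrt{d/\tau})$. Its expected value is at least $\bE\max_\theta\cR_\tau(\pi^\theta)-O(\sqrt{d/\tau})$.

In two familiar cases, splitting keeps this value and reduces the error to $O(1/\sqrt\tau)$. First, suppose that the logging policies are fixed in advance and used in batches of even length. The odd and even rounds are then independent logs with cumulative propensities $S_t/2$. We can learn on one and apply Proposition~\ref{prop:pb} to the other, at level $\tau/2$ and with a class of one policy. Second, suppose that all propensities are at least $\varepsilon$. Replace $(A_n,R_n)$ by $(0,0)$ unless $U_n\pi_n(A_n|X_n)<\varepsilon$. Whatever the logger does, this yields an i.i.d.\ log with propensities $\varepsilon$, and the first case applies. Thus the penalty is avoidable under the assumption of \cite{source}.

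\subsection{Penalty-Free Bound for a Learned Policy}

We now construct a procedure for arbitrary logs. Fix a budget $b\in(0,K]$, and let $\lambda_k$ be as in Lemma~\ref{lem:pb} with $w=(1+b)\tau$. For $c\ge0$, define the prices
\[
\psi_0(c)=\one\{c=0\},\qquad\psi_m(c)=(1-c/m)_+^m\quad(m\ge1).
\]
Every pair $(x,s)\in\cX\times[0,\tau)$ starts with its own budget $b$. Action $a$ \emph{arrives} at $(x,s)$ in round $n$ if $(x,a,s)\in\Omega_n$. Each action arrives at most once, and arrivals in the same round are ordered by index. Starting from $W_0(k,\theta)=1$, we replay the log and perform three steps in round $n$.

\begin{enumerate}
\item \emph{Propose} the policy
\[
\sigma_n=\frac{\sum_k2^{-k}\lambda_k\,\bE_{\theta\sim\mu}[W_{n-1}(k,\theta)\,\pi^\theta]}{\sum_k2^{-k}\lambda_k\,\bE_{\theta\sim\mu}[W_{n-1}(k,\theta)]}.
\]
\item \emph{Allocate.} Suppose that $a$ arrives at $(x,s)$ in this round, that it is the $j$th arrival there, and that the remaining budget is $c$. Set
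\begin{align*}
u(x,a,s)&=\min\{\sigma_n(a|x),c\},\\
p(x,a,s)&=\psi_{K-j}\big(c-u(x,a,s)\big),
\end{align*}
and subtract $u(x,a,s)$ from the budget.
\item \emph{Update} $W_n(k,\theta)=W_{n-1}(k,\theta)(1+\lambda_kY_n(\theta))$, where
\begin{equation}
Y_n(\theta)=I_n\big(\pi^\theta(A_n|X_n)-u(Z_n)\big)\big(R_n-p(Z_n)\big).
\label{eq:Y}
\end{equation}
\end{enumerate}
We set $u=p=0$ outside $\Omega$. The output is
\begin{align*}
\hpi(a|x)&=\frac1{b\tau}\int_0^\tau u(x,a,s)\,ds,\qquad a\in[K],\\
\hR&=\min\Big\{1,\frac1{b\tau}\sum_{n=1}^tI_n\,u(Z_n)R_n\Big\}.
\end{align*}
The budgets ensure that $\sum_{a\in[K]}\hpi(a|x)\le1$, and the remaining probability goes to the idle action. To compute $\hpi(\cdot|x)$ at a new context, one replays step 2 at that context only. The procedure uses neither $\bP_X$, nor a confidence level, nor a bound on the relative entropy.

The product weights and the mixture over learning rates follow \cite{koolen}. The prices are chosen so that the total weight cannot grow, as in defensive forecasting \cite{vovk}. They also satisfy the next inequality, a deterministic form of the Hill--Kertz bound \cite{hill}. It is closely related to minimax regret in one-way trading \cite{wang}.

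\begin{lemma}[Budget inequality]
\label{lem:budget}
Let $i\le K$, let $b=c_0\ge c_1\ge\cdots\ge c_i\ge0$, and let $p_j=\psi_{K-j}(c_j)$. Then
\[
\max_{j\le i}p_j\le\Big(1-\frac bK\Big)^K+\sum_{j=1}^i(c_{j-1}-c_j)\,p_j .
\]
\end{lemma}

\begin{IEEEproof}
We claim that $\psi_m(c')(1-c+c')\le\psi_{m+1}(c)$ for $0\le c'\le c$. This is immediate if $m=0$ or if the left side is not positive. Otherwise it is the inequality of arithmetic and geometric means, applied to $m$ copies of $1-c'/m$ and one copy of $1-c+c'$. Hence $p_j-p_{j-1}\le(c_{j-1}-c_j)p_j$. The right sides are nonnegative and $p_0=(1-b/K)^K$, so summing proves the lemma.
\end{IEEEproof}

\begin{theorem}[Penalty-free bound]
\label{thm:upper}
For every instance and every $\beta\in(0,1)$, with probability at least $1-\beta$,
\begin{equation}
|\hR-\cR(\hpi)|\le4\sqrt{\frac{\ln(4e/\beta)}{\tau}}
\label{eq:cert}
\end{equation}
and, simultaneously for all $\rho$,
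\begin{multline}
b\,\cR(\hpi)\ge\cR_\tau(\pi^\rho)-\Big(1-\frac bK\Big)^K\\
-6\sqrt{\frac{(1+b)\big(\KL+\ln(2e/\beta)\big)}{\tau}}.
\label{eq:value}
\end{multline}
Moreover, $\bE|\hR-\cR(\hpi)|\le1/\sqrt\tau$.
\end{theorem}

\begin{IEEEproof}
The restrictions of $u$ and $p$ to $\Omega_n$ are $\cF_{n-1}$-measurable, so \eqref{eq:identity} applies to them.

\emph{Evaluation.} The variables $I_nu(Z_n)R_n/b$ lie in $[0,1]$. Their conditional means sum to $b^{-1}\int_\Omega u\bar r\,d\nu=\tau\cR(\hpi)$. Their conditional second moments sum to at most $b^{-1}\int_\Omega u\,d\nu\le\tau$. Orthogonality of martingale differences gives the last claim. The proof of Proposition~\ref{prop:pb}, applied to this single sequence, gives \eqref{eq:cert} with probability at least $1-\beta/2$.

\emph{The total weight does not grow.} Let $\Phi_n=\sum_k2^{-k}\bE_\mu W_n(k,\theta)$. By step 1, $\Phi_n-\Phi_{n-1}$ is a positive multiple of
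\[
I_n\big(\sigma_n(A_n|X_n)-u(Z_n)\big)\big(R_n-p(Z_n)\big).
\]
Suppose that $I_n=1$. Either $u(Z_n)=\sigma_n(A_n|X_n)$ and this product is zero, or $u(Z_n)$ is smaller. In the second case the budget is exhausted, so $p(Z_n)=1\ge R_n$. Thus $\Phi_t\le\Phi_0=1$. By Lemma~\ref{lem:dv}, for all $k$ and $\rho$,
\begin{equation}
\bE_\rho\sum_n\ln(1+\lambda_kY_n)\le\KL+k\ln2 .
\label{eq:pathwise}
\end{equation}

\emph{Value.} The variables in \eqref{eq:Y} lie in $[-1,1]$, and
\[
\sum_n\bE_{n-1}Y_n(\theta)^2\le\int_\Omega(\pi^\theta+u)\,d\nu\le w.
\]
Apply Lemma~\ref{lem:pb} at level $\beta/2$, and take $k=\lceil\KL+\ln(2/\beta)\rceil$. If $k>w/4$, the right side of \eqref{eq:value} is negative. Otherwise $\lambda_k=\sqrt{k/w}$, and \eqref{eq:pathwise} yields
\begin{equation}
\bE_\rho\sum_ny_n\le\frac{(4+2\ln2)k}{\lambda_k}\le6\sqrt{kw}.
\label{eq:drift}
\end{equation}
On the other hand, by \eqref{eq:identity},
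\begin{align*}
\bE_\rho\sum_ny_n&=\int_\Omega(\pi^\rho-u)(\bar r-p)\,d\nu\\
&=\tau\cR_\tau(\pi^\rho)-b\tau\cR(\hpi)-\int_\Omega(\pi^\rho-u)\,p\,d\nu .
\end{align*}
Fix $(x,s)$ and sum over the actions that arrive there. The sum of $\pi^\rho p$ is at most the largest price. By Lemma~\ref{lem:budget}, the sum of $(\pi^\rho-u)p$ is therefore at most $(1-b/K)^K$. The last integral is thus at most $\tau(1-b/K)^K$. Combining this with \eqref{eq:drift} and dividing by $\tau$ proves \eqref{eq:value}.
\end{IEEEproof}

With $b=1$ the loss in \eqref{eq:value} is $(1-1/K)^K$, apart from the statistical term. In particular, the penalty can be removed at no cost when $K=1$. For $K\ge2$ and $z\in(0,1)$, choose $b=K(1-z^{1/(K-1)})$. Then
\begin{equation}
bz+(1-b/K)^K=F_K(z),
\label{eq:tangent}
\end{equation}
so a covered value of $F_K(z)$ yields a policy of value nearly $z$. The evaluation part of the proof does not use the form of $\sigma_n$. It therefore holds when any other online learner supplies the proposals.

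\section{Converse Bounds}
\label{sec:lower}

Throughout this section $K\ge2$, $z\in(0,1)$, and $\tau$ is an integer. Set
\[
q=z^{1/(K-1)},\qquad v_i=q^{K-i},\qquad\kappa=\min\{z,1-q\}.
\]
Then $\kappa\le1/2$, $v_K=1$, and $v_i\in[\kappa,1-\kappa]$ for $i<K$. Let $J\in[K]$ satisfy $\bP\{J\ge i\}=q^{i-1}$, and write $V_i(j)=v_i\one\{j\ge i\}$. The sequence $V_i(J)$ is the extremal martingale of \cite{hill}: it rises geometrically until it drops to zero. Direct computation gives
\begin{equation}
\begin{gathered}
\bE V_i(J)=z\quad\text{for all }i,\\
\bE v_J=z+(K-1)z(1-q)=F_K(z).
\end{gathered}
\label{eq:hk}
\end{equation}
In both constructions the logger explores actions $1,\ldots,J$ at a context and then abandons it. We then show that the gain of any policy over $z$ cannot be identified beyond a relative error of order $\sqrt{d/\tau}$.

\subsection{Converse for an Unknown Logger}

As in Section~\ref{sec:upper}, the procedure sees the logging policies, but it is not told which algorithm chose them.

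\begin{theorem}[Necessity of the penalty]
\label{thm:lower}
Let contexts be uniform on $[N]$, with $N\le\tau$, and let $t=K\tau$. There is a mixture $\bP$ of instances in which a covered deterministic policy has expected value $F_K(z)$, and for which the following holds. Every procedure has, on some instance with binary rewards, error at least
\[
\frac{\kappa}{28K}\sqrt{\frac N\tau}\left(\bE_\bP\cR(\hpi)-z-2\sqrt{\frac{KN}{\tau}}\right).
\]
\end{theorem}

\begin{IEEEproof}
Let $m=\tau/N$. We may assume that $m\ge K$, since otherwise the bound is negative. We build two mixtures of instances that give the log the same distribution.

\emph{Common ingredients.} For $x\in[N]$ and $i<K$, draw independently
\[
\omega_{x,i}\sim\mathrm{Beta}\big(v_im/\kappa,\ (1-v_i)m/\kappa\big),
\]
and set $\omega_{x,K}=1$. The variable $\omega_{x,i}$ has mean $v_i$ and variance at most $1/m$, so
\begin{equation}
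\bE\max_i|\omega_{x,i}-v_i|\le\sqrt{K/m}.
\label{eq:prior}
\end{equation}
Divide the rounds into $K$ stages of length $\tau$. Let $D$ consist of all contexts and, for each round $n$ of stage $i$, a potential reward with distribution Bernoulli$(\omega_{X_n,i})$. Each context $x$ will have an index $J_x\in[K]$. In stage $i$ the logger plays $i$ if $J_x\ge i$, which reveals the potential reward, and idles otherwise. The log is thus a fixed function of $D$ and $\mathbf J=(J_x)_x$.

Let $G_{x,i}$ be the event that $x$ appears at most $2m$ times in stage $i$. By Chebyshev's inequality, it fails with probability at most $1/m$. Given $D$, the variables $\omega_{x,i}$ with $i<K$ are independent and Beta distributed, with parameters $\alpha_1,\alpha_2\ge m$. On $G_{x,i}$, the sum $\alpha=\alpha_1+\alpha_2$ is at most $m/\kappa+2m\le2m/\kappa$. The conditional variance is then
\[
\frac{\alpha_1\alpha_2}{\alpha^2(\alpha+1)}\ge\frac{m}{2\alpha(\alpha+1)}\ge\frac m{3\alpha^2}\ge\frac{\kappa^2}{12m}.
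\]
These Beta densities are log-concave. A log-concave density on the line is bounded by the reciprocal of its standard deviation \cite[Lemma 5.5]{lovasz}. A variable with density at most $M$ has mean distance at least $\int_0^{1/(2M)}(1-2Ms)\,ds=1/(4M)$ from any point. Hence, on $G_{x,i}$, the conditional mean distance $e_{x,i}$ of $\omega_{x,i}$ from its conditional median $\tilde\omega_{x,i}$ is at least
\[
\delta=\frac{\kappa}{14\sqrt m}.
\]
For $i<K$, define
\[
\phi_{x,i}=\one_{G_{x,i}}\,\frac{\delta}{e_{x,i}}\,\operatorname{sign}(\omega_{x,i}-\tilde\omega_{x,i}).
\]
This depends only on $\omega_{x,i}$ and on the data of stage $i$ at $x$. It satisfies $|\phi_{x,i}|\le1$ and
\begin{equation}
\bE[\phi_{x,i}|D]=0,\qquad\bE[\phi_{x,i}\,\omega_{x,i}|D]=\delta\,\one_{G_{x,i}}.
\label{eq:phi}
\end{equation}

\emph{The mixture $\bP$.} The $J_x$ are independent copies of $J$, independent of $(\omega,D)$ and drawn before logging starts. The mean rewards are $\bar r(x,i)=\omega_{x,i}\one\{i\le J_x\}$. Each value of $(\omega,\mathbf J)$ defines an instance with a non-adaptive logger. The policy $x\mapsto J_x$ is covered, and its expected value is $F_K(z)$ by \eqref{eq:hk}.

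\emph{The mixture $\bQ$.} The mean rewards are $\bar r(x,i)=\omega_{x,i}$. Given $(\omega,D)$, the $J_x$ are independent, and $J_x=j$ has probability
\begin{equation}
\bP\{J=j\}\Big(1+\frac1K\sum_{i<K}\phi_{x,i}\big(V_i(j)-V_K(j)\big)\Big).
\label{eq:tilt}
\end{equation}
These numbers are positive, and they sum to one by \eqref{eq:hk}. For $j<K$, only the terms with $i\le j$ appear in \eqref{eq:tilt}. Consequently, the probability that $J_x=j$ given $J_x\ge j$ depends only on $\omega$ and on data revealed by the end of stage $j$. A randomized logger with $\omega$ built into it can therefore decide at that time whether to abandon $x$. Each value of $\omega$ thus defines an instance.

\emph{Comparison.} By \eqref{eq:phi} and conditional independence, $(D,\mathbf J)$ has the same distribution under $\bP$ and $\bQ$. The same is then true of $(D,\mathbf J,\hpi,\hR)$. The same facts give, for all $i\le K$,
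\begin{multline*}
\bE_\bQ[\omega_{x,i}|D,\mathbf J]-\bE_\bP[\omega_{x,i}|D,\mathbf J]\\
=\frac\delta K\,\one_{G_{x,i}}\big(V_i(J_x)-V_K(J_x)\big).
\end{multline*}
Let $f_{x,i}=\hpi(i|x)\one\{i\le J_x\}$. The value of $\hpi$ equals $N^{-1}\sum_{x,i}f_{x,i}\omega_{x,i}$ under $\bP$, and it is at least this sum under $\bQ$. Hence
\begin{align*}
&\frac K\delta\big(\bE_\bQ\cR(\hpi)-\bE_\bP\cR(\hpi)\big)\\
&\quad\ge\frac1N\bE_\bP\sum_{x,i}f_{x,i}\one_{G_{x,i}}\big(v_i-V_K(J_x)\big)\\
&\quad\ge\frac1N\bE_\bP\sum_{x,i}f_{x,i}v_i-z-\frac Km\\
&\quad\ge\bE_\bP\cR(\hpi)-z-2\sqrt{K/m}.
\end{align*}
The second step uses $\sum_if_{x,i}\le1$, \eqref{eq:hk}, and the bound on the probability that $G_{x,i}$ fails. The third uses \eqref{eq:prior} and $m\ge K$. Since $\bE_\bP\hR=\bE_\bQ\hR$, the bias of $\hR$ under one of the two mixtures has magnitude at least half of $\bE_\bQ\cR(\hpi)-\bE_\bP\cR(\hpi)$. Some instance in that mixture has at least this error.
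\end{IEEEproof}

The class of maps from $[N]$ to $[K]$ has $d=N\ln K$, so the lower bound has the order of the penalty in Proposition~\ref{prop:pb}. Finding a good policy is trivial here, because the log displays $\mathbf J$. The whole difficulty lies in evaluating it.

\subsection{Converse for a Known Logger}

The previous proof uses uncertainty about the logger. We now remove it. Our logger searches many candidate segments and stops as soon as one of them looks significant. Stopping at a likelihood ratio threshold is borrowed from variable-length coding with feedback \cite{ppv}. The next lemma shows that the search succeeds even on pure noise.

\begin{lemma}[Threshold crossing]
\label{lem:cross}
Let $B_1,B_2,\ldots$ be independent Bernoulli$(q)$ variables, and let $|\gamma_m|\le1/4$ be constants. Set
\[
L(n)=\prod_{m\le n}\big(1+\gamma_m(B_m-q)\big)
\]
and $s(n)=q(1-q)\sum_{m\le n}\gamma_m^2$. If $h\ge3$, $s(n_0)\le h/2$ and $s(n_1)\ge12h$, then
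\[
\bP\Big\{\max_{n_0\le n\le n_1}L(n)\ge e^h\Big\}\ge\tfrac25e^{-h}.
\]
\end{lemma}

\begin{IEEEproof}
The process $L$ is a positive martingale with mean one. Let $\bQ$ have density $L(n_1)$. Then $\bE_\bQ L(n_0)=\bE L(n_0)^2\le e^{h/2}$. Since $\sqrt{1+u}\le1+u/2-u^2/12$ for $|u|\le1/4$, we also have $\bE_\bQ L(n_1)^{-1/2}=\bE L(n_1)^{1/2}\le e^{-h}$. By Markov's inequality, each of the events $\{L(n_0)\ge e^h\}$ and $\{L(n_1)<e^h\}$ has $\bQ$-probability at most $e^{-h/2}\le1/4$.

Let $T$ be the first $n\ge n_0$ with $L(n)\ge e^h$, and let $E=\{n_0<T\le n_1\}$. Then $\bQ(E)\ge1/2$, and $L(T)\le\frac54e^h$ on $E$. By optional stopping, $1/2\le\bE[\one_EL(T)]\le\frac54e^h\,\bP(E)$.
\end{IEEEproof}

\begin{theorem}[Necessity for a known logger]
\label{thm:known}
For every $K\ge2$ and $z,\eta\in(0,1)$, there are constants $c_0,C_0,d_0>0$ with the following property. For $d_0\le d\le\tau$, there are a class with $\ln|\Theta|\le d$, one deterministic logger with $t\le C_0\tau$, and a finite family of environments with binary rewards and a common context distribution, such that:
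\begin{enumerate}
\item in one environment $\bP_0$ of the family, the log always covers a policy of the class with value $F_K(z)$;
\item every procedure with $\bE_0\cR(\hpi)\ge z+\eta$ has error at least $c_0\sqrt{d/\tau}$ in some environment of the family.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Parameters.} Let $\zeta=\frac52\ln(4K/\eta)$, and fix an integer
\[
C\ge\max\Big\{\frac{48}{q(1-q)z^3\kappa^2},\ \frac{16K}{z\eta}\Big\}.
\]
For $l\in[K]$ let $n_l=(1+C)^{l-1}\tau$. For $l<K$ set
\[
\Delta=c\sqrt{d/\tau},\quad h_l=\frac{2\Delta^2n_l}{\kappa^2},\quad M_l=\lceil\zeta e^{h_l}\rceil .
\]
Choose $c\le\kappa/8$ so small that $\sum_{l<K}h_l\le d/2$. Then choose $d_0$ so large that $h_1\ge3$ and $K\ln(2\zeta)\le d/2$ for $d\ge d_0$. These choices depend only on $K$, $z$ and $\eta$. The set $\Theta=\prod_{l<K}[M_l]$ satisfies $\ln|\Theta|\le d$.

\emph{Environments.} A context $x$ consists of independent Bernoulli$(q)$ bits $B_{l,j}(x)$, for $l<K$ and $j\in[M_l]$. Let $J_\theta(x)$ be the first $l$ with $B_{l,\theta_l}(x)=0$, or $K$ if there is none. The policy $\pi^\theta$ plays $J_\theta(x)$, which is distributed as $J$. Write $V_l^\theta(x)=V_l(J_\theta(x))$. This depends on $\theta$ only through $\theta_1,\ldots,\theta_{l-1}$, and $V_{l+1}^\theta=V_l^\theta B_{l,\theta_l}/q$.

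In the environment $\bP_0$, action $i$ has mean $v_i$. For each $\theta$, in the environment $\bP_\theta$ it has mean $(1-\Delta)v_i+\Delta V_K^\theta(x)$. Denote the corresponding values by $\cR^0$ and $\cR^\theta$. By \eqref{eq:hk}, $\cR^0(\pi^\theta)=F_K(z)$, and every policy $\pi$ satisfies
\begin{equation}
\cR^0(\pi)-\cR^\theta(\pi)\ge\Delta\big(\cR^0(\pi)-z\big).
\label{eq:gap}
\end{equation}

\emph{The logger.} Stage $l<K$ consists of the $Cn_l$ rounds following round $n_l-\tau$. Stage $K$ consists of the next $\tau$ rounds, so that $t=n_K$. The logger selects $\hat\theta_l$ in stage $l<K$. The function $V_l=V_l^{\hat\theta}$ is therefore known at the start of stage $l$. During that stage the logger plays $l$ where $V_l>0$ and idles elsewhere. Once it has selected $\hat\theta_l$, it idles everywhere until the stage ends.

To define the selection, consider a round $m$ with action $i\in[K-1]$. For $l\ge i$ set
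\[
\xi_m=\frac{R_m-v_i}{v_i(1-v_i)},\qquad\ell_m^l=1+\Delta\xi_m\big(V_l(X_m)-v_i\big).
\]
Then $\ell_m^i=1$, and for $i\le l<K$,
\begin{equation}
\begin{gathered}
\ell_m^{l+1}/\ell_m^l=1+\gamma_m^l\big(B_{l,\hat\theta_l}(X_m)-q\big),\\
\text{where}\quad\gamma_m^l=\frac{\Delta\xi_mV_l(X_m)}{q\,\ell_m^l}.
\end{gathered}
\label{eq:ratio}
\end{equation}
Set $\gamma_m^l=0$ in idle rounds. In stage $l<K$, the logger monitors
\[
L_{l,j}(n)=\prod_{m\le n}\big(1+\gamma_m^l(B_{l,j}(X_m)-q)\big),\quad j\in[M_l].
\]
At the first $n\ge n_l$ in the stage at which some $L_{l,j}(n)$ is at least $e^{h_l}$, it selects the smallest such $j$. If there is no such $n$, the stage \emph{fails}, and the logger selects $\hat\theta_l=1$ at its end. Every stage explores for at least $\tau$ rounds. Hence $\pi^{\hat\theta}$ is covered, which proves the first claim.

\emph{Failure is unlikely under $\bP_0$.} Fix $l<K$. Whether stage $l$ fails is unaffected if we let the logger explore until the end of the stage, so we do so. The coefficients $\gamma_m^l$ are then independent of all the bits $B_{l,j}(X_m)$. Indeed, they depend only on rewards and on bits with first index below $l$, and rewards under $\bP_0$ ignore the context.

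We have $1\le|\xi_m|\le1/\kappa$, $V_l/q\le1$ and $\ell_m^l\ge1/2$. Thus $|\gamma_m^l|\le2\Delta/\kappa\le1/4$. In the notation of Lemma~\ref{lem:cross}, it follows that $s(n_l)\le\Delta^2n_l/\kappa^2=h_l/2$.

A round of stage $l$ is non-idle with probability $q^{l-1}\ge z$, and in that case $|\gamma_m^l|\ge\Delta z$. By Chebyshev's inequality, there are at least $zCn_l/2$ such rounds, except with probability at most $4/(zC)\le\eta/(4K)$. When there are, the value of $s$ at the end of the stage is at least
\[
q(1-q)z^3C\Delta^2n_l/2\ge12h_l .
\]
Given the coefficients, the $M_l$ processes $L_{l,j}$ are independent. By Lemma~\ref{lem:cross}, they all miss the threshold with probability at most $e^{-2\zeta/5}=\eta/(4K)$. The event $G$ that no stage fails therefore has $\bP_0(G)\ge1-\eta/2$.

\emph{Change of measure.} Consider a log in $G$ that has positive probability under $\bP_0$, and let $\theta=\hat\theta$. The logger and the context distribution are the same under $\bP_0$ and $\bP_\theta$. Action $K$ is played only where $V_K^\theta=1$, and there it pays $1$ in both environments. The likelihood ratio of this log is thus the product of $\ell_m^K$ over the rounds with actions in $[K-1]$. By \eqref{eq:ratio}, this is the product over $l<K$ of $L_{l,\theta_l}$ at its selection time. It is therefore at least
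\[
\prod_{l<K}e^{h_l}\ge|\Theta|\,(2\zeta)^{1-K}.
\]
Let $\cE$ be the largest error of the procedure over the family. Then
\begin{align*}
\cE&\ge\frac1{|\Theta|}\sum_\theta\bE_\theta\big[\one_G\one\{\hat\theta=\theta\}\,|\hR-\cR^\theta(\hpi)|\big]\\
&\ge(2\zeta)^{1-K}\,\bE_0\big[\one_G\,|\hR-\cR^{\hat\theta}(\hpi)|\big].
\end{align*}
Also $\cE\ge\bE_0|\hR-\cR^0(\hpi)|$. The triangle inequality and \eqref{eq:gap} now give
\[
\big(1+(2\zeta)^{K-1}\big)\cE\ge\Delta\,\bE_0\big[\one_G(\cR^0(\hpi)-z)\big]\ge\frac{\Delta\eta}2 .
\]
Since $\Delta=c\sqrt{d/\tau}$, this proves the second claim.
\end{IEEEproof}

\subsection{The Trade-Off Between Value and Error}

Let $y=F_K(z)$. A procedure \emph{secures} the value $v$ if $\bE\cR(\hpi)\ge v$ under every mixture of instances with $\bE\max_\theta\cR_\tau(\pi^\theta)\ge y$. Consider the smallest worst-case error among procedures that secure $v$. Let $\cE^\star(v)$ be its supremum over context spaces, horizons, and classes with $\ln|\Theta|\le d$.

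\begin{corollary}[Exact threshold]
\label{cor}
Fix $K\ge2$, $z\in(0,1)$ and $v<y$ with $v\ne z$. If $d$ and $\tau/d$ are large enough in terms of $K$, $z$ and $v$, then
\begin{align*}
\cE^\star(v)&\le1/\sqrt\tau&&\text{if }v<z,\\
\cE^\star(v)&\asymp(v-z)\sqrt{d/\tau}&&\text{if }v>z,
\end{align*}
where $\asymp$ hides constants that depend only on $K$ and $z$.
\end{corollary}

\begin{IEEEproof}
Take $\mu$ uniform and $b$ as in \eqref{eq:tangent}. Integrating \eqref{eq:value} over $\beta$ shows that the procedure of Theorem~\ref{thm:upper} secures $z-O(\sqrt{d/\tau})$. Its error is at most $1/\sqrt\tau$, which proves the first case.

For $v>z$, let $\gamma=\min\{1,2(v-z)/(y-z)\}$. Average the policy and the estimate of this procedure with those of the PAC-Bayes procedure, giving the latter weight $\gamma$. The result secures $z+\gamma(y-z)-O(\sqrt{d/\tau})$, which is at least $v$ for large $\tau/d$. Its error is $O((1+\gamma\sqrt d)/\sqrt\tau)$, and $\gamma\sqrt d\ge1$ for large $d$. The matching lower bound is Theorem~\ref{thm:lower} with $N=\lfloor d/\ln K\rfloor$ and the class of all maps from $[N]$ to $[K]$.
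\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

The relative entropy penalty can be avoided by splitting when the log is i.i.d.\ or uniformly exploratory. For general adaptive logs, it is necessary for every procedure that competes with the best covered policy, so the PAC-Bayes rate is optimal among all methods of learning and evaluation. Without the penalty, the attainable value is given exactly by the Hill--Kertz curve, and a parameter-free online allocation reaches it.

We have not optimized the dependence of the constants on $K$ and $z$. For a known logger, Theorem~\ref{thm:known} locates the threshold, but it does not show that the error grows linearly above it. It would also be useful to know which common bandit algorithms produce logs for which the penalty is needed.

\end{document}
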